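# Sharp Limits to Posterior Convergence in Misspecified Nonparametric Binary and Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian logistic and log-linear Poisson regression with uniform random covariates in $[0,1]^d$ and uniformly bounded regression functions. Suppose that the least Kullback–Leibler (KL) divergence available under the prior is a sufficiently small $h_*>0$, and that the gradient exceeds $M$ with prior probability $O(e^{-\beta M^d})$. We determine, up to constant factors and jointly in $h_*$ and $\beta$, the largest excess divergence at which the posterior can remain as the sample grows.

If $\beta h_*^{d/2}\ge1$, this excess is $\sqrt{h_*}/\beta$ for $d=1$, $\log(e\beta h_*)/\beta$ for $d=2$, and $\beta^{-2/d}$ for $d\ge3$. Otherwise it is $(h_*^2/\beta)^{2/(d+4)}$, capped at $1$ for binary responses and at $\sqrt{h_*}$ for Poisson responses. For tails $e^{-\beta M^q}$ with $q>d$, and under a prior mass condition, we find the exact worst-case convergence rate, which is always slower than $n^{-1/2}$.

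The priors attaining the lower bounds put half their mass on the best approximation. They satisfy the assumptions of Chatterjee and Bhattacharya (2020), so those assumptions imply neither consistency nor a rate close to $1/n$.

## 1 Introduction

When a regression model is wrong, one hopes that the posterior will settle on the functions closest to the truth in KL divergence. For well-specified models, consistency theory goes back to Schwartz (1965). Barron, Schervish and Wasserman (1999) showed that rough alternatives can destroy consistency, and binary regression was treated by Diaconis and Freedman (1993) and Ghosal and Roy (2006). Sufficient conditions under misspecification are given by Kleijn and van der Vaart (2006), Shalizi (2009), De Blasi and Walker (2013) and Ramamoorthi, Sriram and Martin (2015).

Chatterjee and Bhattacharya (2020) apply Shalizi's framework to binary and Poisson regression. Their main condition on the prior is a tail bound for the regression function and its first derivatives. From it they assert that the excess KL divergence tends to zero at any rate slower than $1/n$. This raises a quantitative question: how much can a tail bound on the first derivatives guarantee?

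Several negative results are relevant. Mildner (2026) gives a counterexample to Shalizi's rate theorem, using a parametric prior that is very thin near the truth. Grünwald and Langford (2007) proved inconsistency in misspecified classification, and noted that lighter prior tails reduce the error in their construction. Grünwald and van Ommen (2017) explain such failures by the ability of a mixture of bad hypotheses to beat the best single one. Zhu and Srebro (2025) and Zhu, Ohannessian and Srebro (2026) study the worst-case limiting error of related learning rules. These classification results are the closest in aim to ours, but they concern abstract classes, in which smoothness and dimension play no part.

In this article we answer the question with matching upper and lower bounds, for bounded regression functions, uniform covariates and small misspecification. Two classical problems govern the answer. When misspecification is slight relative to the prior tail, the exponent is that of nonparametric goodness-of-fit testing (Ingster and Suslina, 2003). In the opposite regime we obtain the squared rates of optimal matching, including the planar logarithm of Ajtai, Komlós and Tusnády (1984). To our knowledge, neither law has been established before for a misspecified posterior.

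Section 2 outlines the ideas. Sections 3 and 4 give the models and assumptions. Section 5 contains the main results, Section 6 treats rates, Section 7 draws consequences, and Section 8 concludes. The proofs are in Appendices A–C.

## 2 An outline of the main notions and ideas

Let $\mathbf Z_n=((X_i,Y_i))_{i\le n}$ be iid data, and let $R_n(\eta)$ be the likelihood ratio of a regression function $\eta$ to the truth $\eta_0$. Expectations are under the truth unless indicated otherwise. For a prior $\pi$ on $\Theta$, put
$$
h(\eta)=-E\log R_1(\eta),\qquad h_*=h(\Theta)=\operatorname*{ess\,inf}_{\pi}h .
$$
The posterior probability $\pi(S\mid\mathbf Z_n)$ is proportional to $\int_SR_n\,d\pi$.

Asymptotic equipartition states that $n^{-1}\log R_n(\eta)\to-h(\eta)$ for fixed $\eta$. The posterior, however, depends on mixtures. For a probability measure $\mu$ on $\Theta$, define
$$
D_n(\mu)=-\frac1nE\log\int R_n\,d\mu .
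$$
Then $nD_n(\mu)$ is the KL divergence from the true law of the sample to the mixture law. By Jensen's inequality,
$$
0\le D_n(\mu)\le\int h\,d\mu. \tag{2.1}
$$

Informally, functions of divergence $u>h_*$ overwhelm the best function when their mixture has $D_n$ so far below $h_*$ that the gain pays for their small prior probability. We therefore first determine how small $D_n(\mu)$ can be under a gradient bound, and then balance this against the prior tail.

## 3 Model setup and preliminaries of binary and Poisson regression

Given $X=x$, the response has density $\exp\{y\eta(x)-A(\eta(x))\}$ with respect to a fixed measure, and mean $m_\eta(x)=A'(\eta(x))$. We write $m_0=m_{\eta_0}$. An index $\iota$ distinguishes the two models:

- **Binary regression:** $A(t)=\log(1+e^t)$ and $\iota=0$.
- **Poisson regression:** $A(t)=e^t$ and $\iota=1$.

For a fixed $B\ge1$, let
$$
\Theta=\{\eta\in C^1([0,1]^d):\|\eta\|_\infty\le B\},\qquad L(\eta)=\sup_x|\nabla\eta(x)| .
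$$
Unless stated otherwise, $c,C$, their indexed versions and the constants implicit in $\asymp$ are positive and depend only on $d$ and $B$.

## 4 Assumptions and their discussions

**Assumption 1.** The pairs $(X_i,Y_i)$ are iid, and $X_i$ is uniform on $[0,1]^d$.

**Assumption 2.** The response follows the model of Section 3 with a measurable $\eta_0$ satisfying $\|\eta_0\|_\infty\le B$. The prior is a Borel probability measure on $\Theta$.

**Assumption 3$(q,\beta)$.** For some finite $\alpha$ and all $M\ge0$,
$$
\pi(L>M)\le\alpha e^{-\beta M^q}.
$$

### 4.1 Discussion of the assumptions

Assumptions 1 and 2 hold throughout. The truth need not be continuous. Since $A''$ is bounded above and away from zero on $[-B,B]$,
$$
h(\eta)=\int\{A(\eta)-A(\eta_0)-A'(\eta_0)(\eta-\eta_0)\}\,dx
\asymp\|\eta-\eta_0\|_2^2\asymp\|m_\eta-m_0\|_2^2. \tag{4.1}
$$
In particular, $h\le C$ on $\Theta$.

Assumption 3$(d,\beta)$ gives the complement of the sieve $\{L\le n^{1/d}\}$ probability at most $\alpha e^{-\beta n}$. Chatterjee and Bhattacharya use the much larger radius $\exp\{(\beta n)^{1/4}\}$. Any instance of our assumption implies theirs, for every value of their constant.

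## 5 Main results on posterior convergence

For a sample size $n$, a gradient bound $M$ and a divergence level $u>0$, put
$$
\mathcal G(M,u)=\{\eta\in\Theta:L(\eta)\le M,\ h(\eta)\ge u\},\qquad r=\frac{M^d}{n\,u^{1+d/2}} . \tag{5.1}
$$
The ratio $r$ measures roughness relative to the amount of data. Theorems 1–4, proved in Appendix B, describe how far equipartition fails for mixtures. The first two are informative for large $r$.

**Theorem 1.** *Fix $\eta_0$ and $u,r>0$, and define $M$ by (5.1). For all large $n$, every probability measure $\mu$ on $\mathcal G(M,u)$ satisfies*
$$
D_n(\mu)\ge c\min\{u,\ u/r+\iota u^2\}.
$$

**Theorem 2.** *There is $u_0\in(0,1]$ such that, if $\eta_0=0$, $u\le u_0$ and $M\ge1$, some finitely supported $\mu$ on $\mathcal G(M,u)$ satisfies*
$$
D_n(\mu)\le C(u/r+\iota u^2).
$$

For small $r$, the relevant function is
$$
G(r)=\begin{cases}r^{1/2},&d=1,\\ \{r\log(e+1/r)\}^{1/2},&d=2,\\ r^{2/(d+2)},&d\ge3.\end{cases}
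$$
It is increasing, and
$$
G(tr)\le\sqrt t\,G(r)\quad(t\ge1),\qquad G(tr)\ge\sqrt t\,G(r)\quad(0<t\le1). \tag{5.2}
$$

**Theorem 3.** *If $M\ge\sqrt u$, every probability measure $\mu$ on $\{\eta:L(\eta)\le M,\ v\le h(\eta)\le u\}$ satisfies*
$$
D_n(\mu)\ge v-CuG(r).
$$

**Theorem 4.** *There are $u_0,r_0\in(0,1]$ such that, if $\eta_0=0$, $u\le u_0$, $r\le r_0$, $n\ge3$ and $M^d\ge\log n$, some finitely supported $\mu$ on $\mathcal G(M,u)$ satisfies*
$$
D_n(\mu)\le u-cuG(r)+Cn^{-1/2}.
$$

The functions constructed for Theorems 2 and 4 are infinitely differentiable and bounded by $1$.

To pass to the posterior, define
$$
\Phi(z)=\begin{cases}
z^{-2/(d+4)},&0<z\le1,\\
1/z,&z>1,\ d=1,\\
\log(ez)/z,&z>1,\ d=2,\\
z^{-2/d},&z>1,\ d\ge3,
\end{cases}
$$
and
$$
\boxed{\ \Psi(h_*,\beta)=\min\big\{h_*^{\iota/2},\ h_*\Phi(\beta h_*^{d/2})\big\}.\ }
$$
Substitution shows that
$$
\Phi(z)\le1\quad\text{and}\quad G(\Phi(z)/z)\asymp\Phi(z)\qquad(z\ge1). \tag{5.3}
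$$

Our main results follow. They hold in both models, with a constant $h_0\in(0,1]$ that depends only on $d$ and $B$.

**Theorem 5 (upper bound).** *Suppose that $0<h_*\le h_0$ and that Assumption 3$(d,\beta)$ holds for some $\beta>0$. Then, almost surely,*
$$
\pi\big(h(\eta)>h_*+C\Psi(h_*,\beta)\mid\mathbf Z_n\big)\to0 .
$$

**Theorem 6 (matching examples).** *Let $0<h_*\le h_0$, $\beta>0$ and $\eta_0=0$. There is a prior on countably many infinitely differentiable functions such that:*

1. *$\pi(L>M)\le e^{-\beta M^d}$ for all $M\ge0$.*
2. *On the support of $\pi$, the divergence has a unique minimizer. It is a constant function, with divergence $h_*$ and prior mass at least $1/2$.*
3. *Almost surely,*
$$
\pi\big(h(\eta)\ge h_*+c\Psi(h_*,\beta)\mid\mathbf Z_n\big)\to1 .
$$

The prior in Theorem 6 does not depend on $n$, and the convergence is along the full sequence. Together, the two theorems identify the worst limiting excess divergence as $\Psi(h_*,\beta)$, up to constants independent of $h_*$ and $\beta$.

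## 6 Rate of convergence

For $q>d$, define
$$
\epsilon_n=\begin{cases}
n^{-(q-1)/(2q-1)},&d=1,\\
n^{-(q-2)/(2q-2)}(\log n)^{q/(2q-2)},&d=2,\\
n^{-2(q-d)/\{q(d+2)-2d\}},&d\ge3.
\end{cases}
$$

**Theorem 7.** *Let $q>d$ and $\beta>0$, in either model.*

*(i) Suppose that Assumption 3$(q,\beta)$ holds and that $\pi(h\le h_*+\epsilon_n)\ge e^{-n\epsilon_n}$ for all large $n$. Then there is $C'=C'(d,B,q,\beta)$ such that, almost surely,*
$$
\pi(h>h_*+C'\epsilon_n\mid\mathbf Z_n)\to0 .
$$

*(ii) Let $0<h_*\le h_0$ and $\eta_0=0$. There are $c'>0$ and a prior satisfying Assumption 3$(q,\beta)$ and property 2 of Theorem 6 such that, almost surely,*
$$
\limsup_{n\to\infty}\pi(h\ge h_*+c'\epsilon_n\mid\mathbf Z_n)=1 .
$$

The atom in (ii) ensures the prior mass condition in (i), so the rate cannot be improved. For every $q>d$ it is slower than $n^{-1/2}$ by a power of $n$.

## 7 Consequences of model misspecification

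**Slight misspecification is magnified without bound.** Fix $\beta$ and let $h_*\downarrow0$. The worst limiting divergence has order
$$
h_*^{4/(d+4)}\quad\text{(binary)},\qquad h_*^{\max\{1/2,\,4/(d+4)\}}\quad\text{(Poisson)}.
$$
Thus no bound of the form $Ch_*$ holds uniformly over these priors. This contrasts with fractional posteriors, for which oracle inequalities need only prior mass conditions (Bhattacharya, Pati and Yang, 2019).

**The two models separate from dimension five.** The orders above differ exactly when $d\ge5$. A mixture of Bernoulli laws is Bernoulli, so detecting oscillation requires two nearby observations. A mixture of Poisson laws is overdispersed, so each observation already carries evidence against it.

### 7.1 Consequences for the results of Chatterjee and Bhattacharya

Our examples take values in $[-1,1]$, so the links can be truncated outside this interval as in Chatterjee and Bhattacharya (2020). The examples then satisfy their assumptions. Theorem 6 contradicts the consistency assertions of their Theorems 7 and 8. Theorem 7 shows that the rates in their Theorems 10 and 11 fail even for some priors with a consistent posterior.

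Their argument treats the sublevel sets of $h$ as compact. These sets can contain arbitrarily fast oscillations of fixed amplitude, which is what our examples use.

## 8 Conclusion and future work

For bounded regression functions, uniform covariates and small misspecification, we have determined what the gradient tail $e^{-\beta M^q}$ guarantees. At $q=d$ an excess divergence of order $\Psi(h_*,\beta)$ can persist. For $q>d$, given enough prior mass near the optimum, it vanishes at the worst-case rate $\epsilon_n$.

The extremal priors are specially constructed, and particular priors may behave much better. Exact constants, fixed designs and unbounded regression functions are not treated here.

# Appendix

## A Auxiliary results

We use four standard facts. Write $P_n$ for the empirical law and $P$ for the true law of $(X,Y)$.

**(F1)** If $EZ\le0$, $Z\le V$ and $V\ge0$, then $Ee^{tZ}\le\exp\{t^2E(Z^2e^V)/2\}$ for $0\le t\le1$. This follows from $e^z\le1+z+z^2e^{\max(z,0)}/2$.

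**(F2)** For probability measures $Q_0,Q_1$ and a $Q_0$-integrable $T$, the Donsker–Varadhan inequality gives $KL(Q_0,Q_1)\ge E_{Q_0}T-\log E_{Q_1}e^T$.

**(F3)** If $(n_j)$ is multinomial and the functions $g_j\ge0$ are nonincreasing, then $E\prod_jg_j(n_j)\le\prod_jEg_j(n_j)$ (Joag-Dev and Proschan, 1983).

**(F4)** For a finite set $\mathcal F$ of functions bounded by $t$, Hoeffding's lemma gives
$$
E\max_{g\in\mathcal F}n|(P_n-P)g|\le t\sqrt{2n\log(2|\mathcal F|)}.
$$

In both models, every fixed exponential moment of $Y$ given $X$ is bounded uniformly over regression functions bounded by $B$.

**Lemma 1.** *For each $n$, fix at most $n$ nonrandom probability measures $\mu$ on $\Theta$. Almost surely, for all large $n$, all of them satisfy*
$$
\left|\frac1n\log\int R_n\,d\mu+D_n(\mu)\right|\le C\sqrt{\frac{\log n}{n}} .
$$

*Proof.* Replace $(X_i,Y_i)$ by an independent copy $(X_i',Y_i')$. Every $\log R_n(\eta)$ changes by at most $C(1+Y_i+Y_i')$, and hence so does $F=\log\int R_n\,d\mu$. The Doob martingale differences of $F$ are therefore bounded in absolute value by $C(1+Y_i)$.

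Applying (F1) conditionally gives $Ee^{t(F-EF)}\le e^{Cnt^2}$ for $|t|\le1$. With $t=\pm\sqrt{\log n/n}$ and a large enough constant in the statement, each measure violates the bound with probability at most $2n^{-3}$. The Borel–Cantelli lemma completes the proof. ∎

## B Verification of the bounds for mixtures

### B.1 Proof of Theorem 1

We insert a chi-square statistic, of the kind used in nonparametric testing, into (F2).

**The partition.** Divide $[0,1]^d$ into $N=k^d$ equal cubes, where $k=\lceil C_1M/\sqrt u\rceil$. For large $n$,
$$
\rho:=n/N\asymp1/(ur).
$$
Let $\Delta_j$ be the average of $m_\eta-m_0$ over cube $j$. Averaging over the cubes changes $m_\eta$ by at most $CM/k$. It changes $m_0$ by $o(1)$ in $L^2$, because $k\to\infty$. If $C_1$ is large enough, (4.1) therefore gives, for all large $n$,
$$
\frac1N\sum_j\Delta_j^2\ge cu\qquad\text{for every }\eta\in\mathcal G(M,u). \tag{B.1}
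$$

Let $n_j$ be the number of covariates in cube $j$, and put $n_j'=(n_j-1+\iota)_+$. Call the cube *used* if $n_j'\ge1$. With $\xi_i=Y_i-m_0(X_i)$ and sums taken within a used cube, define
$$
U_j=\frac{(\sum\xi_i)^2-\sum\xi_i^2}{n_j}\quad\text{(binary)},\qquad
U_j=\frac{(\sum\xi_i)^2-\sum Y_i}{n_j}\quad\text{(Poisson)}.
$$
Under the truth, $U_j$ has mean zero given the covariates.

**One cube under $\eta$.** Now let the data follow $\eta$, and condition on which cube contains each $X_i$. The observations remain independent. Within cube $j$, the variables $\zeta_i=\xi_i-\Delta_j$ are iid and centred. Expanding the square gives
$$
U_j=n_j'\Delta_j^2+2\frac{n_j'}{n_j}\Delta_j\sum\zeta_i+W^2-V,\qquad W=n_j^{-1/2}\sum\zeta_i .
$$
Here $V=n_j^{-1}\sum\zeta_i^2$ in the binary model and $V=n_j^{-1}\sum Y_i$ in the Poisson model.

The conditional mean of $W^2-V$ is zero in the binary model. In the Poisson model it is the variance of $m_\eta-m_0$ over the cube, so it is nonnegative. The eighth moment of $W$ is bounded, and Jensen's inequality bounds the mean of $e^{2V}$. Hence $(V-W^2)^2e^V$ has bounded conditional mean.

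Separate the linear term from $W^2-V$ by the Cauchy–Schwarz inequality, and apply (F1) to each. For a small constant $\lambda_0$ and $0\le\lambda\le\lambda_0$,
$$
E_\eta(e^{-\lambda U_j}\mid\text{cube labels})
\le e^{-(\lambda-C\lambda^2)n_j'\Delta_j^2+C_2\lambda^2}
\le e^{-\lambda n_j'\Delta_j^2/2+C_2\lambda^2}.
$$

**All cubes.** Put $T=-\sum_{j\text{ used}}(\lambda U_j+C_2\lambda^2)$ and $t_j=\lambda\Delta_j^2/2$. We may assume $t_j\le1$. By conditional independence and (F3),
$$
E_\eta e^T\le\prod_jEe^{-t_jn_j'} .
$$
For $0\le t\le1$, the binomial law gives $Ee^{-tn_j}\le e^{-\rho t/2}$, which handles the Poisson model. In the binary model with $\rho\ge4$,
$$
Ee^{-tn_j'}\le e^{t-\rho t/2}\le e^{-\rho t/4}.
$$
In the binary model with $\rho<4$,
$$
Ee^{-tn_j'}\le1-(1-e^{-t})\Pr(n_j=2)\le e^{-ct\rho^2}.
$$
Set $w=\min(1,\rho)$ in the binary model and $w=1$ in the Poisson model. By (B.1),
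$$
\log E_\eta e^T\le-c\lambda nwu\qquad(\eta\in\mathcal G(M,u)).
$$
As $T$ does not depend on $\eta$, the same bound holds under the mixture.

The expected number of used cubes is at most $N\min(1,\rho^{2-\iota})=nw/\max(1,\rho)$. Thus (F2) yields
$$
D_n(\mu)\ge w\left\{c\lambda u-\frac{C_2\lambda^2}{\max(1,\rho)}\right\}.
$$
Take $\lambda$ to be a small constant times $\min\{1,u\max(1,\rho)\}$. Since $u\le C$ whenever $\mathcal G(M,u)$ is nonempty, we obtain
$$
D_n(\mu)\ge c\min\{u,u^2(\rho+\iota)\}.
$$
Finally, $u^2\rho\asymp u/r$. ∎

### B.2 Proof of Theorem 2

For $\eta_0=0$, write $\xi_i=Y_i-A'(0)$ and $A_0(s)=A(s)-A(0)-A'(0)s$. Then
$$
\log R_n(\eta)=\sum_i\xi_i\eta(X_i)-\sum_iA_0(\eta(X_i)),\qquad h(\eta)=\int A_0(\eta). \tag{B.2}
$$

We use Ingster's random-sign mixture. Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^d$ and $0\le\varphi\le1$. Let $\varphi_j$ be its rescaled copies on $N=k^d$ equal cubes. Let $\mu$ be the law of $a\sum_j\sigma_j\varphi_j$, where the $\sigma_j$ are independent fair signs.

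Choose $a=C\sqrt u$ so that all these functions have divergence at least $u$. Choose $k=\lfloor cM/a\rfloor$ so that their gradients are bounded by $M$. For small $u_0$ we have $a\le1$ and $k\ge1$, and then $\rho=n/N\asymp1/(ur)$.

The mixture likelihood factorizes as $\int R_n\,d\mu=\prod_jZ_j$. Condition on the covariates, and consider a cube containing $n_j\ge1$ of them. With $s_i=a\varphi_j(X_i)$, we have $Z_j=e^{-S}\cosh T$, where
$$
S=\frac12\sum\{A_0(s_i)+A_0(-s_i)\}=\frac{A''(0)}2\sum s_i^2+O(n_ja^4),
$$
$$
T=\sum s_i\xi_i-\frac12\sum\{A_0(s_i)-A_0(-s_i)\}.
$$
The last sum is nonrandom and is $O(n_ja^3)$. We claim that
$$
-E(\log Z_j\mid X_1,\dots,X_n)\le Cn_j^2a^4. \tag{B.3}
$$
If $n_ja^2>1$, this follows from $-\log Z_j\le S\le Cn_ja^2$. Otherwise, conditionally, $ET^2\ge A''(0)\sum s_i^2$ and $ET^4\le Cn_j^2a^4$. The claim then follows from $\log\cosh t\ge t^2/2-t^4/12$.

In the binary model, $Z_j=1$ when $n_j=1$, because $A'(s)+A'(-s)=1$. Moreover,
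$$
E(n_j^2\mathbf 1_{n_j\ge2})\le2\rho^2,\qquad En_j^2\le\rho^2+\rho .
$$
Summing (B.3) gives $D_n(\mu)\le Ca^4(\rho+\iota)\le C(u/r+\iota u^2)$. ∎

### B.3 Proof of Theorem 3

If $r\ge1$, the claim follows from $D_n\ge0$. Let $r<1$. We use heat smoothing as in the matching bounds of Ambrosio, Stra and Trevisan (2019) and Bobkov and Ledoux (2021). The remainder is integrated against $\mu$ rather than maximized, so it costs only its squared norm.

Fix $\bar\eta$ in the set carrying $\mu$. For $\eta$ in that set, put $f=\eta-\bar\eta$ and $g=A(\eta)-A(\bar\eta)$. Both functions are bounded by $C$, have squared $L^2$ norm at most $Cu$, and have gradient bounded by $CM$. Also,
$$
\log R_n(\eta)=-nh(\eta)+\{\log R_n(\bar\eta)+nh(\bar\eta)\}+n(P_n-P)(yf-g). \tag{B.4}
$$
The term in braces has mean zero and does not depend on $\eta$.

Let $(e_k)_{k\in\mathbb N_0^d}$ be the orthonormal cosine basis of the cube. Integration by parts and Bessel's inequality give $\sum_k|k|^2\hat f_k^2\le CM^2$. Let $Q_s$ multiply the $k$th coefficient by $e^{-s|k|^2}$. This is Gaussian convolution of the even periodic extension, so it contracts the supremum norm. Moreover,
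$$
\|f-Q_sf\|_2^2+\|g-Q_sg\|_2^2\le CsM^2 .
$$

**The remainder.** Put $\psi_\eta=y(f-Q_sf)-(g-Q_sg)$. Since $|\psi_\eta|\le C(1+y)$, (F1) gives $E\exp\{n(P_n-P)\psi_\eta\}\le e^{CnsM^2}$. By Jensen's inequality and Fubini's theorem,
$$
\frac1nE\log\int e^{n(P_n-P)\psi_\eta}\,d\mu\le CsM^2. \tag{B.5}
$$

**The smoothed part.** Put $a_k=\min(u,M^2/|k|^2)$, with $a_0=u$. Then $\sum_k\hat f_k^2/a_k\le C$. The variables $W_k=(P_n-P)(ye_k)$ satisfy $EW_k^2\le C/n$. The Cauchy–Schwarz and Jensen inequalities give
$$
E\sup_\eta|(P_n-P)(yQ_sf)|\le C\Big(\frac1n\sum_ka_ke^{-2s|k|^2}\Big)^{1/2}. \tag{B.6}
$$
The same bound holds with $Q_sg$ in place of $yQ_sf$.

Set $K=M/\sqrt u\ge1$, $\tau=r^{2/(d+2)}$ and $s=\tau/K^2$. Summing over $|k|\le K$ and over dyadic shells outside this ball,
$$
\sum_ka_ke^{-2s|k|^2}
\le CuK^d\Big(1+\sum_{l\ge0}2^{l(d-2)}e^{-2\tau4^l}\Big)
\le CuK^d\begin{cases}1,&d=1,\\ \log(e/\tau),&d=2,\\ \tau^{1-d/2},&d\ge3.\end{cases}
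$$
Since $K^d/n=ur$ and $sM^2=u\tau$, both (B.5) and (B.6) are at most $CuG(r)$. Substituting in (B.4) and using $h(\eta)\ge v$ proves the theorem. ∎

### B.4 Proof of Theorem 4

We construct a small family, of almost constant divergence, one member of which fits the noise well. For $d=2$ we adapt the multiscale stopping argument behind the lower bound of Ajtai, Komlós and Tusnády (1984); see also Talagrand (2014).

**Cells and bumps.** Put $K=M/\sqrt u$. Take integers $k\ge K$ and $J\ge1$, to be chosen later, with $J=1$ unless $d=2$. Let $k_j=3^{j-1}k$.

If $d\ne2$, let $\mathcal P_1$ be the partition into cubes $\omega$ of side $1/k$, with bumps $\varphi_\omega$ as in B.2.

If $d=2$, form $\mathcal P_j$ by cutting each grid square of side $1/k_j$ along its rising diagonal. These triangulations are nested. The centroid of each $\omega\in\mathcal P_j$ is a vertex of $\mathcal P_{j+1}$. Let $\varphi_\omega$ equal $1$ there, vanish at all other vertices of $\mathcal P_{j+1}$, and be affine on each triangle of $\mathcal P_{j+1}$.

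In both cases, put $N_j=|\mathcal P_j|\asymp k_j^d$. Each $\varphi_\omega$, $\omega\in\mathcal P_j$, is continuous, vanishes outside the interior of $\omega$, and satisfies
$$
0\le\varphi_\omega\le1,\qquad|\nabla\varphi_\omega|\le Ck_j,\qquad\int\varphi_\omega^2\asymp1/N_j .
$$
Our choices will ensure $N_J\le n$.

**The family.** Let $t_j=\gamma M/(\sqrt J\,k_j)$, where $\gamma$ is a small constant. Given signs $(\sigma_\omega)$, set $f_0=0$ and
$$
f_j=f_{j-1}+t_j\sum_{\omega\in\mathcal P_j\text{ active}}\sigma_\omega\varphi_\omega\qquad(1\le j\le J).
$$
The function $f_{j-1}$ is affine on each $\omega\in\mathcal P_j$. We call $\omega$ *active* if $|\nabla f_{j-1}|\le M/2$ there.

Each step changes the gradient by at most $C\gamma M/\sqrt J\le M/2$. Hence every $f_j$ is $M$-Lipschitz. Since $\int_\omega\nabla\varphi_\omega=0$, each gradient increment is orthogonal to the preceding gradient, and so $\|\nabla f_j\|_2^2\le C\gamma^2M^2$. By Chebyshev's inequality, for every choice of signs,
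$$
\#\{\text{inactive cells of }\mathcal P_j\}\le C\gamma^2N_j. \tag{B.7}
$$

We also have $\|f_j\|_\infty\le2\gamma\sqrt u$, so $h(f_J)<u$ for small $\gamma$. Let $b$ be the least positive multiple of $1/n$ with $h(b+f_J)>u$, and put $\eta_\sigma=b+f_J$. Because $nu=K^d/r\ge1$, (4.1) gives $b\le C\sqrt u$. By minimality,
$$
u<h(\eta_\sigma)\le u+C/n .
$$
For small $u_0$, all these functions are bounded by $1$ and $b$ takes at most $n$ values. Let $\mu$ be the law of $\eta_\sigma$ under independent fair signs.

**Fitting the noise.** Put $Z_\omega=\sum_i\xi_i\varphi_\omega(X_i)$ and choose $\hat\sigma_\omega=\operatorname{sign}Z_\omega$, with $+1$ at zero. Write $\hat\eta=\hat b+\hat f_J$ for the resulting function. Then
$$
\log\int R_n\,d\mu\ge\log R_n(\hat\eta)-CN_J ,
$$
and (B.2) gives
$$
\log R_n(\hat\eta)=-nh(\hat\eta)+\hat b\sum_i\xi_i+\sum_jt_j\sum_{\omega\in\mathcal P_j\text{ active}}|Z_\omega|-n(P_n-P)A_0(\hat\eta). \tag{B.8}
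$$
The first two terms together have mean at least $-nu-C\sqrt n$.

For $\omega\in\mathcal P_j$, we have $EZ_\omega^2\asymp n/N_j$ and, since $N_j\le n$, also $EZ_\omega^4\le C(n/N_j)^2$. Hölder's inequality gives $E|Z_\omega|\ge c\sqrt{n/N_j}$. By (B.7) and the Cauchy–Schwarz inequality,
$$
E\sum_{\omega\in\mathcal P_j\text{ inactive}}|Z_\omega|\le C\gamma\sqrt{nN_j}.
$$
Fix $\gamma$ small enough. The third term of (B.8) then has mean at least $c_1\Gamma$, where
$$
\Gamma=\sum_jt_j\sqrt{nN_j}.
$$

For the last term, write
$$
A_0(\hat\eta)=A_0(\hat b)+\sum_j\{A_0(\hat b+\hat f_j)-A_0(\hat b+\hat f_{j-1})\}.
$$
The constant is annihilated by $P_n-P$. Since $|A_0'(s)|\le C|s|$, the $j$th difference is bounded by $C\sqrt u\,t_j$. It belongs to a nonrandom set of at most $n2^{N_1+\dots+N_j}\le e^{CN_j}$ functions, because $\log n\le M^d\le N_1$. By (F4), the last term has mean absolute value at most $C\sqrt u\,\Gamma$. This is at most $c_1\Gamma/2$ for small $u_0$.

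Put $x=k/K$. Then $\Gamma/n\asymp u\sqrt{Jr}\,x^{d/2-1}$ and $N_J/n\asymp u\,9^Jx^dr$. Consequently,
$$
D_n(\mu)\le u-u\big\{c\sqrt{Jr}\,x^{d/2-1}-C9^Jx^dr\big\}+Cn^{-1/2}. \tag{B.9}
$$

**Choice of scales.**

- For $d=1$, take $k=\lceil K\rceil$. The expression in braces is at least $c\sqrt r-Cr$.
- For $d=2$, take $k=\lceil K\rceil$ and $J=\lfloor\log_9r^{-1/2}\rfloor$. It is at least $c\sqrt{r\log(1/r)}-C\sqrt r$.
- For $d\ge3$, take $k=\lceil\theta r^{-1/(d+2)}K\rceil$, with $r_0\le\theta^{d+2}$. It is at least $(c\theta^{d/2-1}-C\theta^d)r^{2/(d+2)}$. Fix $\theta$ so small that the coefficient is positive.

For small $r_0$, in each case $J\ge1$, $N_J\le n$, and the expression is at least $cG(r)$.

Finally, extend each $f_J$ by zero outside the cube and convolve it with a smooth kernel. This preserves the Lipschitz and supremum bounds. The family is finite, and $h$ and $D_n$ are continuous under uniform perturbations. A sufficiently narrow kernel therefore preserves $h>u$ and changes $D_n$ by at most $1/n$. ∎

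## C Verification of the results on the posterior

For a measurable $S\subseteq\Theta$, let $\pi_S$ be the normalized restriction of $\pi$ to $S$, and put
$$
I_n(S)=D_n(\pi_S)-n^{-1}\log\pi(S).
$$
Sets of prior probability zero can be ignored. Lemma 1 gives, almost surely and simultaneously for at most $n$ nonrandom sets at each $n$,
$$
\frac1n\log\int_SR_n\,d\pi=-I_n(S)+O\big(\sqrt{\log n/n}\big). \tag{C.1}
$$

### C.1 Proof of Theorem 5

Apply (2.1) and (C.1) to the sets $\{h\le h_*+1/l\}$, $l\ge1$. This gives $\liminf n^{-1}\log\int R_n\,d\pi\ge-h_*$ almost surely. Hence the posterior probability of nonrandom sets $S_n$ tends to zero almost surely whenever
$$
\liminf_n I_n(S_n)>h_*. \tag{C.2}
$$

**Step 1.** Put $z=\beta h_*^{d/2}$ and $\delta^d=2h_*/\beta$. The sets $\{L>\delta n^{1/d}\}$ satisfy (C.2), by the tail bound and $D_n\ge0$.

**Step 2.** Let
$$
\Psi_0=\min\{h_*^{\iota/2},(h_*^2/\beta)^{2/(d+4)}\},\qquad u=C_3\max(h_*,\Psi_0).
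$$
For large $n$, Theorem 1 gives
$$
I_n\big(\mathcal G(\delta n^{1/d},u)\big)\ge c\min\Big\{u,\ \frac{\beta u^{2+d/2}}{2h_*}+\iota u^2\Big\}.
$$
Take $C_3\ge1$ large. If $\iota=0$ and $\Psi_0=1$, the set is empty because $h\le C$. In every other case, the right side is at least $2h_*$. Thus the posterior concentrates on $\{L\le\delta n^{1/d},\ h<u\}$.

If $z\le1$, then $\Psi_0=\Psi(h_*,\beta)\ge h_*$, and the proof is complete.

**Step 3.** Let $z>1$, so that $u=C_3h_*$. Put $\varepsilon=h_*\Phi(z)=\Psi(h_*,\beta)$, and define
$$
r_l=2^l\Phi(z)/z,\qquad M_{n,l}^d=r_l\,n\,u^{1+d/2}\qquad(l\ge0).
$$
Consider the sets
$$
S_{n,l}=\{h_*+C_4\varepsilon<h\le u,\ M_{n,l-1}<L\le M_{n,l}\},
$$
with no lower restriction on $L$ when $l=0$. Finitely many of them, their number independent of $n$, cover the part of $\{h>h_*+C_4\varepsilon\}$ left after Step 2.

Theorem 3, (5.2) and (5.3) give
$$
D_n(\pi_{S_{n,l}})\ge h_*+C_4\varepsilon-C2^{l/2}\varepsilon .
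$$
For $l\ge1$ we have $\beta M_{n,l-1}^d/n\ge2^{l-1}\varepsilon$. Therefore, for every $l\ge0$,
$$
\liminf_nI_n(S_{n,l})\ge h_*+\varepsilon\,(C_4-C2^{l/2}+2^{l-1}-1).
$$
One large constant $C_4$ makes the bracket positive for all $l$. Now (C.2) applies. ∎

### C.2 Proof of Theorem 6

Take $h_0\le\min\{u_0/2,A_0(1)\}$, where $u_0$ serves for both Theorems 2 and 4. Let $\eta_*$ be the positive constant with $A_0(\eta_*)=h_*$.

**Assembling a prior.** Suppose that $u>h_*$, $\delta>0$, and that for $n\ge n_0$ there are finitely supported $\mu_n$ on $\mathcal G(\delta n^{1/d},u)$ with
$$
\limsup_nD_n(\mu_n)+\beta\delta^d<h_*. \tag{C.3}
$$
Give $\mu_n$ the weight $w_n=e^{-\beta\delta^dn}/(4n^2)$, and give $\eta_*$ the remaining mass, which exceeds $1/2$. Then
$$
\pi(L>M)\le\sum_{n:\,\delta n^{1/d}>M}w_n\le e^{-\beta M^d}.
$$
Thus properties 1 and 2 hold. By Lemma 1 and (C.3), almost surely,
$$
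\liminf_n\frac1n\log\Big(w_n\int R_n\,d\mu_n\Big)>-h_*=\lim_n\frac1n\log R_n(\eta_*).
$$
The posterior mass of $\eta_*$ therefore tends to zero, and $\pi(h\ge u\mid\mathbf Z_n)\to1$. It remains to achieve (C.3) with $u-h_*\ge c\Psi$.

**First choice.** Put $z=\beta h_*^{d/2}$ and $\bar z=\max(z,1)$. For a small $\theta\le r_0$, set
$$
u=h_*\{1+\theta\Phi(\bar z)\}\le2h_*,\qquad r=\theta\Phi(\bar z)/\bar z,\qquad\delta^d=ru^{1+d/2}.
$$
Take $\mu_n$ from Theorem 4. By (5.2) and (5.3), the left side of (C.3) is at most
$$
h_*+h_*\Phi(\bar z)\{\theta-c\sqrt\theta+2^{1+d/2}\theta\}.
$$
This is below $h_*$ for a sufficiently small constant $\theta$. The theorem follows for $z\ge1$. For $z<1$, this choice gives an excess of $\theta h_*$.

**Second choice.** Let $z<1$, and put $u=\theta'\Psi(h_*,\beta)$ for a small constant $\theta'\le u_0$. If $u\le2h_*$, the excess $\theta h_*$ just obtained suffices.

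Otherwise, set $\delta^d=h_*/(2\beta)$ and take $\mu_n$ from Theorem 2. Then
$$
D_n(\mu_n)\le C\Big(\frac{2\beta u^{2+d/2}}{h_*}+\iota u^2\Big)\le3C(\theta')^2h_*<h_*/2 .
$$
So (C.3) holds, and $u-h_*\ge\theta'\Psi/2$. ∎

### C.3 Proof of Theorem 7

Constants may now also depend on $q$ and $\beta$. Put $M_n=(n\epsilon_n)^{1/q}$. Substitution gives
$$
G(M_n^d/n)\asymp\epsilon_n,\qquad\log n=o(M_n^d),\qquad M_n^d=o(n),\qquad\sqrt{\log n/n}=o(\epsilon_n). \tag{C.4}
$$

**(i)** By the prior mass condition, (2.1) and (C.1), almost surely for all large $n$,
$$
\int R_n\,d\pi\ge e^{-n(h_*+3\epsilon_n)}.
$$
Choose $l_n=O(\log n)$ with $\beta(2^{l_n}M_n)^q\ge n(h_*+1)$. The set $\{L>2^{l_n}M_n\}$ has $I_n\ge h_*+1-o(1)$.

Divide the rest of $\{h>h_*+C'\epsilon_n\}$ according to $2^{l-1}M_n<L\le2^lM_n$, for $0\le l\le l_n$, again with no lower restriction when $l=0$. Apply Theorem 3 with a constant $u\ge1$ that bounds $h$ on $\Theta$. By (5.2), (C.4) and the tail bound, the $l$th piece has
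$$
I_n\ge h_*+\epsilon_n\{C'-C2^{ld/2}+\beta(2^{(l-1)q}-1)\}-O(1/n).
$$
Since $q>d$, a large $C'$ makes this at least $h_*+5\epsilon_n$ for all $l$ and all large $n$. By (C.1), the posterior probability in question is almost surely $O(e^{-n\epsilon_n}\log n)$, which tends to zero.

**(ii)** For $0<\theta\le1$ and large $n$, take $\mu_n$ from Theorem 4 with $M=\theta M_n$ and $u=h_*+\theta^q\epsilon_n$. By (5.2) and (C.4),
$$
D_n(\mu_n)+\beta\theta^q\epsilon_n\le h_*+\epsilon_n\{(1+\beta)\theta^q-ch_*\theta^{d/2}+o(1)\}.
$$
Fix $\theta$, depending also on $h_*$, so that the right side is eventually at most $h_*-\theta^q\epsilon_n$.

Choose $n_1$ so large that this bound holds, and $\epsilon_n$ decreases, for $n\ge n_1$. Choose $n_{k+1}\ge e^{2n_k}$. Give $\mu_{n_k}$ the weight $e^{-\beta(\theta M_{n_k})^q}/(4n_k^2)$, and give $\eta_*$ the remaining mass. As in C.2, this prior satisfies the tail bound and property 2.

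At sample size $n=n_k$, Lemma 1 bounds the contributions to $\int R_n\,d\pi$ as follows, almost surely for large $k$:

- Component $k$ contributes at least $\exp(-nh_*+\theta^qn\epsilon_n/2)$.
- The atom $\eta_*$ contributes at most $\exp\{-nh_*+o(n\epsilon_n)\}$.
- The later components have total weight at most $e^{-2n}$. Since $D_n\ge0$, they contribute at most $e^{-2n+o(n)}$.

As $h_*\le1$, the posterior mass of components $1,\dots,k$ tends to one. Every function in these components has $h(\eta)\ge h_*+\theta^q\epsilon_{n_k}$. This proves (ii) with $c'=\theta^q$. ∎
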